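\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tA}{\widetilde A}
\newcommand{\tH}{\widetilde H}

\title{The Circular Chatterjee Coefficient for Arbitrary Marginals:\\
Sharp Zero-One Inequalities and Inference with Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majumdar's circular version of Chatterjee's coefficient characterizes independence and functional dependence when both marginals are non-atomic. The case of ties was left open. We extend the coefficient to every joint law with a nonconstant response, and we strengthen both characterizations to two-sided inequalities with optimal constants. A nonrandomized cyclic-rank statistic, which equals Majumdar's in the absence of ties, is strongly consistent for every such law. We compute its null mean and variance exactly for all tie patterns. If the predictor takes $k$ distinct sample values and a fraction $q$ of the responses differ from the most frequent one, the normal approximation has error $O(1/(q\sqrt k))$. This order cannot be improved in general, and there is a corresponding bound on the relative error in the tail. For fixed marginals the null limit is normal exactly when the predictor is not finitely supported. Finally, for a predictor with $\ell$ values, each of probability at least $4/n$, the permutation test detects dependence of order $\sqrt\ell/n$, which is the optimal rate.
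\end{abstract}

\section{Introduction}

Circular data are usually recorded on a grid. Wind directions are reported by compass sector, event times by the hour, and bearings to the nearest few degrees. Repeated values are therefore common, and a rank method for such data has to say what it does with them.

Chatterjee's coefficient \cite{chatterjee} compares the response ranks of observations that are adjacent in the predictor. Its limit, which goes back to Dette, Siburg and Stoimenov \cite{dss}, vanishes only under independence and reaches one only when the response is a function of the predictor. On the circle, the statistic depends on where the two circles are opened. Majumdar \cite{majumdar} averaged over these choices and obtained
\begin{equation}\label{eq:majumdar}
 1-\frac{6}{n^2(n+1)}\sum_{i=1}^n d_i(n-d_i),
\end{equation}
where the $d_i$ are the cyclic increments of the response ranks around the predictor circle. For non-atomic marginals, that paper proves a Fourier representation of the limit, the zero-one characterizations, strong consistency, exact null moments, and a null central limit theorem. It closes by asking for an intrinsic version that allows ties, keeps both characterizations, and has a finite-sample null theory.

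On the line, Chatterjee \cite{chatterjee} breaks predictor ties at random, remarks that one may average over these choices, and proves a null central limit theorem for the randomized statistic. Limit theorems under dependence are given by Lin and Han \cite{linhan} and Kroll \cite{kroll}. Auddy, Deb and Nandy \cite{adn} show, for continuous data under regularity conditions, that the test detects values of the coefficient of order $n^{-1/2}$. Averaging over tied graphs was used for two-sample problems by Chen and Zhang \cite{chenzhang}. In circular statistics, a predictor with finitely many values corresponds to a several-sample problem, for which Maag \cite{maag} extended Watson's $U^2$ statistic.

The closest result on the accuracy of the null approximation is due to Liu, Shao and Xu \cite{lsx}. They prove a Cram\'er-type theorem for double-indexed permutation statistics, which gives relative error $O((1+x^3)/\sqrt n)$ for the ordinary coefficient without ties. Their general bound contains a term $n\delta^3$, where $\delta$ bounds the contribution of one index to the standardized statistic. Heavy ties make this term large. For an untied predictor and a response that differs from its mode in a fraction $q$ of the sample, the term is small only if $q\gg n^{-1/6}$. We show that the true threshold for normality of the circular statistic is $q\gg n^{-1/2}$.

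This paper answers Majumdar's question by using circular midranks for the response and averaging exactly over all orderings of the tied predictors. The main theorem says that, for every joint law with nonconstant response,
\[
 \tfrac16\,\E V(X)^3\le v\,\xi^\circ\le\tfrac12\,\E V(X)^2,
 \qquad
 R\le v\,(1-\xi^\circ)\le 2R.
\]
Here $v>0$ is the circular dispersion of the response midrank, $V(x)$ is the Kuiper distance between the conditional and marginal laws of the response, and $R$ is the smallest risk of predicting the midrank from $X$. All four constants are optimal, and the zero-one characterizations are the endpoint cases. The theorem also sharpens \cite[Theorem 2.4]{majumdar} in its own setting, where we obtain the attained bounds
\[
 \E V(X)^3\le\xi^\circ\le\E\{3V(X)^2-2V(X)^3\}.
\]

Section~2 proves these results. Section~3 defines the statistic, and Section~4 proves consistency. Section~5 develops the null theory for all tie patterns. Section~6 determines the power for discrete predictors. Section~7 contains the extremal examples, and Section~8 gives an $O(n\log n)$ algorithm.

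Our population coefficient has the form of the kernel coefficient of Deb, Ghosal and Sen \cite{dgs}, applied to the midrank, so the qualitative zero-one statement is in line with their theory. The sharp inequalities and the analysis of the tie-averaged statistic need separate arguments.

\subsection{Notation}

We identify $\T=\mathbb R/\mathbb Z$ with $[0,1)$. An arc may contain either, both or neither of its endpoints. As in \cite{majumdar}, put $h(t)=t(1-t)$ and $H(u,u')=h(|u-u'|)$ for $u,u'\in[0,1]$. Then $0\le H\le1/4$, the function $H$ is $1$-Lipschitz in each argument, and
\begin{equation}\label{eq:series}
 H(u,u')=\frac1{\pi^2}\sum_{m\ge1}\frac{1-\cos\{2\pi m(u-u')\}}{m^2}.
\end{equation}
Let $\phi(u)\in L^2([0,1]^2)$ be the indicator of the pairs $(s,t)$ such that $u$ lies between $s$ and $t$. Then
\begin{equation}\label{eq:embed}
 2H(u,u')=\|\phi(u)-\phi(u')\|_{L^2}^2=\|\phi(u)-\phi(u')\|_{L^1},
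\end{equation}
so $H$ is a metric on $\T$.

Throughout, $(X,Y)$ takes values in $\T^2$, and $Y$ is not almost surely constant. We write $\mu$ for the law of $Y$ and $K(x,\cdot)$ for its conditional law given $X=x$. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. For a matrix, $\|\cdot\|$ is the Frobenius norm.

\section{The population coefficient}

Define the midrank map and the response midrank by
\[
 M_\mu(y)=\mu([0,y))+\tfrac12\mu(\{y\}),\qquad U=M_\mu(Y).
\]
For $y\ne y'$, the number $H(M_\mu(y),M_\mu(y'))$ is $h$ evaluated at the mass of either arc between $y$ and $y'$, with the endpoints given half weight. It does not depend on the origin or the orientation.

\begin{definition}
Let $U'$ be an independent copy of $U$. Given $X$, let $U_1,U_2$ be independent draws from the conditional law of $U$. Set
\[
 v=\E H(U,U'),\qquad
 \xi^\circ=\xi^\circ(X\to Y)=1-\frac{\E H(U_1,U_2)}{v}.
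\]
\end{definition}

For non-atomic marginals, $v=1/6$ and this is the coefficient of \cite{majumdar}.

Two lemmas prepare the main theorem. Call a set of the form $[0,y)$ or $[0,y]$ a \emph{cut}. A \emph{$\mu$-random cut} is obtained by drawing $y$ from $\mu$ and including the endpoint with probability $1/2$. A \emph{$\mu$-random arc} is the symmetric difference $I=J\triangle J'$ of two independent $\mu$-random cuts. We write $\E_I$ for the average over it.

\begin{lemma}\label{lem:midrank}
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Let $Q_\mu$ be the quantile function of $\mu$. On a Borel set of full $\mu$-measure, $0<M_\mu(y)<1$ and $Q_\mu(M_\mu(y))=y$. In particular, $M_\mu$ is strictly increasing on this set, and $v>0$.
\item For every probability measure $\mu$ and all $y,y'\in\T$,
\begin{equation}\label{eq:arc}
 H(M_\mu(y),M_\mu(y'))=\tfrac12\,\E_I\{\one_I(y)-\one_I(y')\}^2 .
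\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We use the distributional transform \cite{ruschendorf}: if $\zeta$ is uniform on $[0,1]$ and independent of $Y$, then $\mu([0,Y))+\zeta\mu(\{Y\})$ is uniform, and $Q_\mu$ maps it to $Y$ almost surely. Off the atoms this variable equals $M_\mu(Y)$. At an atom $y$ we have $\mu([0,y))<M_\mu(y)<\mu([0,y])$, which gives the same conclusions. Thus $U$ determines $Y$ and is nonconstant, so $v>0$.

A $\mu$-random cut omits $y$ with probability $M_\mu(y)$. Cuts are nested, so it separates $y$ from $y'$ with probability $p=|M_\mu(y)-M_\mu(y')|$. The arc $J\triangle J'$ separates them when exactly one of the two cuts does, which has probability $2p(1-p)$.
\end{proof}

The next lemma is a circular counterpart of the classical comparison between the Cram\'er--von Mises and Kolmogorov distances. The half weights at atoms are what preserve its lower constant.

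\begin{lemma}\label{lem:kuiper}
Let $\nu$ be a probability measure on $\T$, let $V=\sup_{\text{arcs }I}|\nu(I)-\mu(I)|$, and average over a $\mu$-random arc. Then
\[
 V^3/6\le \E_I\{\nu(I)-\mu(I)\}^2\le V^2/2 .
\]
If $\mu$ is uniform, the upper bound can be replaced by $V^2/2-V^3/3$.
\end{lemma}

\begin{proof}
For a cut $J$, let $G(J)=\nu(J)-\mu(J)$. Every arc, or its complement, is a difference of two cuts, so $V=\sup G-\inf G$. For a $\mu$-random cut $J$, the quantity to be bounded is $2\Var G(J)$. The bound $V^2/2$ follows, because $G$ takes values in an interval of length $V$.

For the lower bound, fix a cut $J_0$ and define
\[
 L_z=\mu([0,Y))+z\mu(\{Y\})-\mu(J_0)+\one_{J_0}(Y)\in[0,1],\qquad 0\le z\le1 .
\]
Let $J$ be the cut at $Y$, with $z=1$ if it contains $Y$ and $z=0$ otherwise. If $Y\notin J_0$, then $J\supseteq J_0$ and $\mu(J\setminus J_0)=L_z$. If $Y\in J_0$, then $J\subseteq J_0$ and $\mu(J_0\setminus J)=1-L_z$. In both cases
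\begin{equation}\label{eq:slope}
 -L_z\le G(J)-G(J_0)\le 1-L_z .
\end{equation}
For uniform $\zeta$, the variable $L_\zeta$ is a shift modulo one of the distributional transform, and so it is uniform. Since $L_z$ is affine in $z$, every continuous convex $\psi$ satisfies
\[
 \tfrac12\E\{\psi(L_0)+\psi(L_1)\}\ge\E\psi(L_\zeta)=\int_0^1\psi(t)\,dt .
\]
Write $\bar G=\E G(J)$. Apply this with $\psi(t)=(G(J_0)-\bar G-t)_+^2$, use the left side of \eqref{eq:slope}, and let $G(J_0)\to\sup G$. As $\sup G-\bar G\le1$, we get
\[
 \E(G(J)-\bar G)_+^2\ge\tfrac13(\sup G-\bar G)^3 .
\]
The right side of \eqref{eq:slope} gives $\E(\bar G-G(J))_+^2\ge\frac13(\bar G-\inf G)^3$ in the same way. The two cubed numbers are nonnegative and add up to $V$. Hence $\Var G(J)\ge V^3/12$.

Now let $\mu$ be uniform, and extend $G(t)=\nu([0,t])-t$ periodically. Then $G(t)+t$ is nondecreasing. Let $g=(\sup G+\inf G)/2$ and $0<u<V/2$. Choose $t_0<t_1<t_0+1$ with $G(t_0)>g+u$ and $G(t_1)<g-u$, and put
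\[
 s=\sup\{t\le t_1:G(t)>g+u\},\qquad s'=\inf\{t\ge s:G(t)<g-u\}.
\]
We have $|G-g|\le u$ on $(s,s')$, and monotonicity of $G(t)+t$ forces $s'-s\ge2u$. Therefore
\[
 \Var G(J)\le\int_0^1(G(t)-g)^2\,dt\le\int_0^{V/2}2u(1-2u)\,du=\frac{V^2}4-\frac{V^3}6 .\qedhere
\]
\end{proof}

Put $g_m(x)=\E(e^{2\pi imU}\mid X=x)$ and $c_m=\E e^{2\pi imU}$. We measure departure from independence and from functional dependence by
\[
 V(x)=\sup_{\text{arcs }I}|K(x,I)-\mu(I)|,\qquad
 R=\inf_{f\text{ Borel}}\E H(U,f(X)).
\]
The supremum can be computed from cuts with rational endpoints, so $V$ is measurable.

\begin{theorem}[Fourier representation and sharp zero-one inequalities]\label{thm:main}
For every law of $(X,Y)$ with $Y$ nonconstant,
\begin{equation}\label{eq:fourier}
 \xi^\circ=\frac{\sum_{m\ge1}m^{-2}\,\E|g_m(X)-c_m|^2}{\sum_{m\ge1}m^{-2}(1-|c_m|^2)}
 =\frac{\E_I\Var K(X,I)}{\E_I\Var\one_I(Y)} ,
\end{equation}
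and
\begin{gather}
 \tfrac16\,\E V(X)^3\le v\,\xi^\circ\le\tfrac12\,\E V(X)^2,\label{eq:zero}\\
 R\le v\,(1-\xi^\circ)\le2R.\label{eq:one}
\end{gather}
None of the four constants can be improved. The coefficient lies in $[0,1]$. It is $0$ if and only if $X$ and $Y$ are independent, and it is $1$ if and only if $Y=f(X)$ almost surely for a Borel $f$.

If $Y$ is non-atomic, then
\begin{equation}\label{eq:nonatomic}
 \E V(X)^3\le\xi^\circ\le\E\{3V(X)^2-2V(X)^3\}.
\end{equation}
For every $a\in[0,1]$, each bound in \eqref{eq:nonatomic} is attained by a law with uniform marginals and $V\equiv a$.
\end{theorem}

\begin{proof}
By \eqref{eq:series} and conditional independence,
\[
 \pi^2v=\sum_{m\ge1}\frac{1-|c_m|^2}{m^2},\qquad
 \pi^2\,\E H(U_1,U_2)=\sum_{m\ge1}\frac{1-\E|g_m(X)|^2}{m^2}.
\]
Subtraction gives the first formula in \eqref{eq:fourier}. By \eqref{eq:arc}, we also have $v=\E_I\Var\one_I(Y)$ and $\E H(U_1,U_2)=\E_I\E\Var(\one_I(Y)\mid X)$. Thus
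\begin{equation}\label{eq:vxi}
 v\,\xi^\circ=\E\,\E_I\{K(X,I)-\mu(I)\}^2 ,
\end{equation}
which is the second formula. Lemma~\ref{lem:kuiper} with $\nu=K(x,\cdot)$ now gives \eqref{eq:zero}. It follows that $\xi^\circ=0$ exactly when $K(X,\cdot)=\mu$ almost surely, which is independence.

By Lemma~\ref{lem:midrank}(a), $M_\mu$ is strictly increasing on a set that carries $\mu$ and almost every $K(x,\cdot)$. Replacing $Y$ by $U$ therefore changes neither $\xi^\circ$ nor $V(X)$. If $Y$ is non-atomic, then $U$ is uniform and $v=1/6$, so Lemma~\ref{lem:kuiper} gives \eqref{eq:nonatomic}.

The triangle inequality $H(U_1,U_2)\le H(U_1,f(X))+H(U_2,f(X))$ proves the upper bound in \eqref{eq:one}. For the lower bound, let $f_t(x)$ be the conditional $t$-quantile of $U$ given $X=x$. Then
\[
 v(1-\xi^\circ)=\E H(U_1,U_2)=\int_0^1\E H(U,f_t(X))\,dt ,
\]
so some $t$ satisfies $\E H(U,f_t(X))\le v(1-\xi^\circ)$. This proves the lower bound. It also shows that $\xi^\circ=1$ implies $U=f_t(X)$, and hence $Y=Q_\mu(f_t(X))$, almost surely. Conversely, if $Y$ is a function of $X$, then $U_1=U_2$ and $\xi^\circ=1$.

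The optimality assertions are verified in Examples~\ref{ex:collapse}--\ref{ex:antipodal}.
\end{proof}

\section{The finite sample cyclic-midrank statistic}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with $n\ge4$. Let $\mu_n$ be the empirical law of the responses, and put
\[
 \widehat U_i=M_{\mu_n}(Y_i),\qquad H_{ij}=H(\widehat U_i,\widehat U_j).
\]
Suppose that the predictor takes $k$ distinct values in the sample. Let $B_1,\dots,B_k$ be the corresponding blocks of indices in cyclic order, with sizes $n_1,\dots,n_k$ and subscripts read modulo $k$. Order each block uniformly at random, and let $P_{ij}$ be the probability that $j$ immediately follows $i$ in the resulting cycle. For $k\ge2$,
\[
 P_{ij}=\begin{cases}
 1/n_a,& i,j\in B_a,\ i\ne j,\\
 1/(n_an_{a+1}),& i\in B_a,\ j\in B_{a+1},\\
 0,&\text{otherwise}.
 \end{cases}
\]
For $k=1$, $P_{ij}=1/(n-1)$ for all $i\ne j$. The matrices $P$ and $A=(P+P^{\mathsf T})/2$ are doubly stochastic with zero diagonal.

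\begin{definition}
Set
\[
 T_n=\sum_{i,j}A_{ij}H_{ij},\qquad D_n=\frac1{n-1}\sum_{i,j}H_{ij},\qquad
 \xi_n^\circ=1-\frac{T_n}{D_n},
\]
with $\xi_n^\circ=0$ if all responses are equal.
\end{definition}

\begin{proposition}[Invariance and the case without ties]
The statistic is unchanged when homeomorphisms of $\T$ are applied separately to the predictor and the response. Without ties it equals \eqref{eq:majumdar}.
\end{proposition}

\begin{proof}
A homeomorphism preserves ties and either preserves or reverses cyclic order. It therefore preserves each $H_{ij}$ and sends $P$ to $P$ or $P^{\mathsf T}$. Without ties, $T_n=\sum_ih(d_i/n)$ and $D_n=\frac n{n-1}\sum_{d=1}^{n-1}h(d/n)=(n+1)/6$.
\end{proof}

\section{Consistency}

The proof adapts the Fourier argument of \cite[Section 4]{majumdar}, with the matrix $P$ in place of the successor permutation.

\begin{lemma}\label{lem:successor}
For every bounded Borel $g:\T\to\mathbb C$, almost surely $n^{-1}\sum_{i,j}P_{ij}|g(X_j)-g(X_i)|\to0$.
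\end{lemma}

\begin{proof}
Each tie-broken cycle has total arc length at most one. If $g_0$ is Lipschitz on $\T$, double stochasticity therefore bounds the expression by
\[
 \frac{\operatorname{Lip}(g_0)}n+\frac2n\sum_i|g(X_i)-g_0(X_i)| .
\]
This tends almost surely to $2\E|g(X)-g_0(X)|$. Lipschitz functions are dense in $L^1$ of the law of $X$, so the limit can be made arbitrarily small.
\end{proof}

\begin{theorem}[Strong consistency]\label{thm:consistency}
For every law of $(X,Y)$ with $Y$ nonconstant, $D_n/n\to v$ and $\xi_n^\circ\to\xi^\circ$ almost surely.
\end{theorem}

\begin{proof}
Within this proof let $U_i=M_\mu(Y_i)$. The Glivenko--Cantelli theorem gives $\max_i|\widehat U_i-U_i|\to0$, so we may replace $H_{ij}$ by $H(U_i,U_j)$ in $T_n/n$ and $D_n/n$. The strong law for $U$-statistics then gives $D_n/n\to v$.

Fix $m$ and put $W_j=\exp(2\pi\sqrt{-1}\,mU_j)$. Given the predictors, the variable $n^{-1}\sum_{i,j}P_{ij}\overline{W_i}W_j$ has mean $n^{-1}\sum_{i,j}P_{ij}\overline{g_m(X_i)}g_m(X_j)$. By Lemma~\ref{lem:successor} and the strong law, this mean tends to $\E|g_m(X)|^2$. The $W_j$ are conditionally independent, and changing one of them changes the variable by at most $4/n$. McDiarmid's inequality and the Borel--Cantelli lemma show that the variable has the same almost sure limit as its mean. Dominated convergence in \eqref{eq:series} yields
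\[
 \frac{T_n}n\to\frac1{\pi^2}\sum_{m\ge1}\frac{1-\E|g_m(X)|^2}{m^2}=v(1-\xi^\circ).\qedhere
\]
\end{proof}

\section{Null distribution under independence}

Under independence, condition on the predictors and on the unordered responses. Then $D_n$ is fixed, and $T_n$ is distributed as
\[
 T(\pi)=\sum_{i\ne j}A_{ij}H_{\pi(i)\pi(j)}
\]
for a uniform permutation $\pi$. We write $\Pb_0,\E_0,\Var_0$ for this law. It depends only on the two cyclic sequences of tie sizes, and the permutation test based on it is valid for all marginals. Let
\[
 q=1-\max_y\mu_n(\{y\}),\qquad \sigma^2=\Var_0T,\qquad s_n=\sigma/D_n .
\]
Fix a most frequent response value, call the other $nq$ responses \emph{non-modal}, and write $H_{i0}$ for the $H$-distance from $\widehat U_i$ to the modal midrank.

\subsection{Exact moments}

We use the centering of Sz\'ekely and Rizzo \cite{sr}. With dots denoting sums, define matrices with zero diagonal by
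\[
 \tA_{ij}=A_{ij}-\frac1{n-1},\qquad
 \tH_{ij}=H_{ij}-\frac{H_{i\cdot}+H_{j\cdot}}{n-2}+\frac{H_{\cdot\cdot}}{(n-1)(n-2)},\qquad i\ne j .
\]
Both are symmetric with zero row sums. Thus $\tH$ is the orthogonal projection of $(H_{ij})_{i\ne j}$ onto the complement of the additive arrays $(a_i+a_j)_{i\ne j}$.

\begin{lemma}\label{lem:response}
If $nq\ge2$, then $D_n\asymp nq$ and $\|\tH\|\asymp nq$.
\end{lemma}

\begin{proof}
The entry $H_{ij}$ vanishes if both responses are modal, so $D_n\le nq/2$. The array $H_{ij}-H_{i0}-H_{j0}$ is bounded by $1/2$ in absolute value and vanishes unless both responses are non-modal. The projection property gives $\|\tH\|\le nq/2$.

For the lower bounds, split the cyclically ordered responses into two arcs $E,F$ of complete tie blocks, with sizes $s\le t$ and $s\ge\max(2,nq/3)$. If the modal block has at least $n/3$ members, use it and its complement. Otherwise add consecutive blocks until the total first reaches $n/3$; the total is then below $2n/3$. Note that $t\ge n/2$.

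Break ties arbitrarily and number the members of $F$ as $1,\dots,t$ in cyclic order. The midrank of member $a$ is at least $a/(2n)$ beyond the start of $F$ and at least $(t+1-a)/(2n)$ before its end. So $H_{ia}\ge a(t+1-a)/(4n^2)$ for $i\in E$. Summation gives $D_n\ge cs$.

If four points in cyclic order have successive gaps $\delta_1,\dots,\delta_4$ with sum one, then
\[
 h(\delta_1+\delta_2)+h(\delta_2+\delta_3)-h(\delta_1)-h(\delta_3)=2\delta_2\delta_4 .
\]
Hence, for $i$ preceding $j$ in $E$ and $a<b$ in $F$,
\[
 \tH_{ia}+\tH_{jb}-\tH_{ij}-\tH_{ab}=H_{ia}+H_{jb}-H_{ij}-H_{ab}\ge\frac{a(t+1-b)}{2n^2}.
\]
The average of the right side over $a<b$ is $(t+1)(t+2)/(24n^2)\ge1/96$. The sum of squares of the left side over these quadruples is thus at least $96^{-2}\binom s2\binom t2$. It is at most $16n^2\|\tH\|^2$ by Cauchy--Schwarz. Therefore $\|\tH\|\ge cs$.
\end{proof}

\begin{theorem}[Null mean and variance for all tie patterns]\label{thm:moments}
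We have $\E_0\xi_n^\circ=0$ and
\begin{equation}\label{eq:variance}
 \sigma^2=\frac{2\|\tA\|^2\|\tH\|^2}{n(n-3)} .
\end{equation}
Always $\|\tA\|^2\le k$. For $k\ge3$,
\begin{equation}\label{eq:Anorm}
 2\|\tA\|^2=k+\sum_{a=1}^k\Big(1-\frac1{n_a}\Big)\Big(1-\frac1{n_{a+1}}\Big)-\frac{2n}{n-1},
\end{equation}
and for $k=2$ one adds $2/(n_1n_2)$ to the right side. If $k\ge3$ and $nq\ge2$, then
\begin{equation}\label{eq:order}
 \sigma\asymp q\sqrt k,\qquad \Var_0\xi_n^\circ=s_n^2\asymp k/n^2 .
\end{equation}
\end{theorem}

\begin{proof}
The moment calculation is of the type introduced by Mantel \cite{mantel}. Since $\tA$ has zero row sums, $T-D_n=\sum_{i\ne j}\tA_{ij}\tH_{\pi(i)\pi(j)}$, which has mean zero. Let $\beta=\|\tH\|^2/\{n(n-1)\}$. According as $\{i,j\}$ and $\{i',j'\}$ share two, one or no elements, the zero row sums of $\tH$ give
\[
 \E_0\tH_{\pi(i)\pi(j)}\tH_{\pi(i')\pi(j')}=\beta,\qquad-\frac{\beta}{n-2},\qquad\frac{2\beta}{(n-2)(n-3)} .
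\]
The sums of $\tA_{ij}\tA_{i'j'}$ over these three classes are $2\|\tA\|^2$, $-4\|\tA\|^2$ and $2\|\tA\|^2$. Combining them gives \eqref{eq:variance}.

Next, $\|\tA\|^2=\|A\|^2-n/(n-1)$. For $k\ge3$,
\[
 \|A\|^2=\sum_a\Big(1-\frac1{n_a}\Big)+\frac12\sum_a\frac1{n_an_{a+1}},
\]
and for $k=2$ the factor $1/2$ is replaced by $1$. In both cases $\|A\|^2\le k$, and rearranging gives the stated formulas. For $k=1$, $\tA=0$. Finally, if $k\ge3$, then $2\|\tA\|^2\ge k-8/3\ge k/9$. Lemma~\ref{lem:response} now gives \eqref{eq:order}.
\end{proof}

\begin{remark}
Breaking the predictor ties once at random produces the null law with $k=n$, whose variance is of order $1/n$. Exact averaging thus reduces the null variance by a factor of order $n/k$.
\end{remark}

\subsection{Finite-sample normal approximation}

We bound the cumulants of $T$ by combining a zero-free disc for its Laplace transform with an estimate on the real axis. Zero-free regions are a known route to normal approximation \cite{lprs,ms}. The first lemma is a weighted variant of a theorem of Barvinok and Sober\'on \cite[Theorem 2.3]{bs}, and it uses their induction on partial assignments.

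\begin{lemma}\label{lem:zerofree}
$\E_0e^{zT}\ne0$ for all complex $z$ with $|z|\le1/16$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the convex set of complex $n\times n$ matrices whose entries have modulus at most $1/64$. For $b\in\mathcal B$ and a partial injection $\alpha$ of $\{1,\dots,n\}$ into itself, put
\[
 Z_b(\alpha)=\sum_{\pi\supseteq\alpha}\exp\Big(\sum_{i\ne j}A_{ij}b_{\pi(i)\pi(j)}\Big).
\]
We prove the following for all $b\in\mathcal B$, by induction on the number $r$ of positions that $\alpha$ leaves unassigned.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $Z_b(\alpha)\ne0$, and $|Z_b(\alpha')|\le\frac3{2r}|Z_b(\alpha)|$ whenever $\alpha'$ extends $\alpha$ by one assignment.
\item $|Z_b(\tau\circ\alpha)/Z_b(\alpha)-1|\le1/3$ for every transposition $\tau$.
\end{enumerate}
For $r=0$, (i) is clear. Let $r\ge1$, and suppose that $\alpha'$ assigns the additional position $j$. The other $r-1$ extensions of $\alpha$ at $j$ have the form $\tau\circ\alpha'$. By (ii) at level $r-1$, the ratio $Z_b(\alpha)/Z_b(\alpha')$ has real part at least $2r/3$. This proves (i).

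To prove (ii) at level $r\ge0$, put $b^\tau_{xy}=b_{\tau(x)\tau(y)}$ and $b(t)=(1-t)b+tb^\tau\in\mathcal B$. The function $Z(t)=Z_{b(t)}(\alpha)$ does not vanish on $[0,1]$, and $Z(1)=Z_b(\tau\circ\alpha)$. Let $w_t$ be the complex measure on $\{\pi\supseteq\alpha\}$ obtained by dividing the summands of $Z(t)$ by $Z(t)$. At most two applications of (i) give
\[
 |w_t\{\pi(i)=x,\pi(j)=y\}|\le\tfrac94\,\Pb_0\{\pi(i)=x,\pi(j)=y\mid\pi\supseteq\alpha\}.
\]
Consequently
\[
 \Big|\frac{Z'(t)}{Z(t)}\Big|\le\frac94\max_\pi\sum_{i\ne j}A_{ij}\big|(b^\tau-b)_{\pi(i)\pi(j)}\big|
 \le\frac94\cdot4\cdot\frac2{64}=\frac9{32},
\]
because only two rows and two columns of $A$ contribute for each $\pi$. Since $e^{9/32}-1<1/3$, (ii) follows. The lemma is (i) for the empty assignment and $b_{xy}=zH_{xy}$.
\end{proof}

For a function $g$ of $\pi$ and a transposition $\tau$, write $\nabla_\tau g(\pi)=g(\pi)-g(\pi\tau)$. The modified logarithmic Sobolev inequality for random transpositions \cite{gq,bt} states that $\operatorname{Ent}(f)\le n^{-1}\sum_\tau\E_0[\nabla_\tau f\,\nabla_\tau\log f]$ for $f>0$, where $\operatorname{Ent}(f)=\E_0f\log f-\E_0f\log\E_0f$. By symmetry and convexity of the exponential, it implies
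\begin{equation}\label{eq:mlsi}
 \operatorname{Ent}(e^g)\le\frac2n\sum_\tau\E_0\big[(\nabla_\tau g)_+^2e^g\big].
\end{equation}
We apply this twice, following the entropy method of \cite{blm}.

\begin{lemma}\label{lem:laplace}
$\log\E_0e^{t(T-D_n)}\le64\sigma^2t^2$ for real $|t|\le1/48$.
\end{lemma}

\begin{proof}
Let $\Gamma=n^{-1}\sum_\tau(\nabla_\tau T)^2$. We first bound its mean. The operator $\mathcal L=\sum_\tau\nabla_\tau$ is self-adjoint and kills constants. The linear map $(a_{ij})_{i\ne j}\mapsto\sum a_{ij}H_{\pi(i)\pi(j)}$ intertwines $\mathcal L$ with the Laplacian of the $(2n-3)$-regular graph in which transpositions act on ordered pairs. So $T$ is a sum of eigenfunctions of $\mathcal L$ with eigenvalues in $[0,4n]$, and
\begin{equation}\label{eq:meanGamma}
 \E_0\Gamma=\frac2n\,\E_0[T\,\mathcal LT]\le8\sigma^2 .
\end{equation}

Next we bound the exponential moment of $\Gamma$. Since $0\le H\le1/4$, we have $|\nabla_\tau T|\le1$. For $\tau=(i\,j)$ and $\tau'=(i'\,j')$ it follows that $|\nabla_{\tau'}\nabla_\tau T|\le N_{\tau\tau'}$, where
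\[
 N_{\tau\tau'}=\begin{cases}
 A_{ii'}+A_{ij'}+A_{ji'}+A_{jj'},&\{i,j\}\cap\{i',j'\}=\emptyset,\\
 2,&\text{otherwise}.
 \end{cases}
\]
Indeed, in the disjoint case only the terms of $T$ with one index in each pair survive both differences. The matrix $N$ is symmetric with row sums at most $2(n-3)+2(2n-3)\le6n$, so its operator norm is at most $6n$. From $a^2-b^2\le2|a||a-b|$ we obtain $\nabla_{\tau'}\Gamma\le\frac2n\sum_\tau N_{\tau\tau'}|\nabla_\tau T|$. Hence
\[
 \frac1n\sum_{\tau'}(\nabla_{\tau'}\Gamma)_+^2\le144\,\Gamma .
\]
Let $\psi(s)=\log\E_0e^{s\Gamma}$. For $s>0$, \eqref{eq:mlsi} gives $s\psi'-\psi\le288s^2\psi'$, that is, $(\psi/s)'\le288\psi'$. Integration yields $\psi(s)/s\le\E_0\Gamma+288\psi(s)$. At $s_0=1/576$, this and \eqref{eq:meanGamma} give $\psi(s_0)\le16s_0\sigma^2$.

Finally let $\Lambda(t)=\log\E_0e^{t(T-D_n)}$, and let $\E_t$ denote expectation under the law tilted by $e^{tT}$. The relative entropy of that law is $\mathcal E=t\Lambda'-\Lambda$. By \eqref{eq:mlsi} and the variational formula for entropy,
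\[
 \mathcal E\le2t^2\,\E_t\Gamma\le\frac{2t^2}{s_0}\{\psi(s_0)+\mathcal E\}.
\]
For $|t|\le1/48$ we have $2t^2/s_0\le1/2$, so $\mathcal E\le64\sigma^2t^2$. Thus $(\Lambda/t)'\le64\sigma^2$, and integration from zero finishes the proof.
\end{proof}

We use the following results of Rudzkis, Saulis and Statulevi\v cius, in the form given in \cite[Theorems 2.1 and 2.4]{djs}. Here $\kappa_r$ is the $r$th cumulant and $\Phi$ is the standard normal distribution function.

\begin{theorem}[Cumulant criterion]\label{thm:rss}
Suppose that $W$ has mean zero, variance one, and $|\kappa_r(W)|\le(r-2)!/\Delta^{r-2}$ for all $r\ge3$. Then $\sup_x|\Pb(W\le x)-\Phi(x)|\le C/\Delta$. For $0\le x\le c\Delta$,
\[
 \frac{\Pb(W\ge x)}{1-\Phi(x)}=e^{\epsilon_1}(1+\epsilon_2),\qquad
 |\epsilon_1|\le\frac{Cx^3}{\Delta},\quad|\epsilon_2|\le\frac{C(1+x)}{\Delta}.
\]
\end{theorem}

\begin{theorem}[Finite-sample null law]\label{thm:null}
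Consider any tie patterns with $k\ge3$ and $nq\ge2$, and put $W=\xi_n^\circ/s_n$. Then
\begin{gather}
 \sup_x|\Pb_0(W\le x)-\Phi(x)|\le\frac{C}{q\sqrt k},\label{eq:be}\\
 \Big|\frac{\Pb_0(W\ge x)}{1-\Phi(x)}-1\Big|\le\frac{C(1+x^3)}{q\sqrt k},\qquad0\le x\le(q\sqrt k)^{1/3}.\label{eq:cramer}
\end{gather}
The bound \eqref{eq:be} is sharp in the following two senses.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $k=n$ and the response takes two values, the left side of \eqref{eq:be} is at least $c\min\{1,1/(q\sqrt k)\}$.
\item Along any sequence of such patterns with $n\to\infty$ and bounded predictor blocks, $W\Rightarrow N(0,1)$ if and only if $q\sqrt k\to\infty$. Here the response may take any number of values.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:zerofree}, $\Lambda(z)=\log\E_0e^{z(T-D_n)}$ is analytic on a neighbourhood of the disc $|z|\le\rho=1/48$, with $\Lambda(0)=0$. By Lemma~\ref{lem:laplace}, $\Re\Lambda(z)\le\Lambda(\Re z)\le64\sigma^2\rho^2$ on this disc. Carath\'eodory's inequality bounds the $r$th Taylor coefficient by $2\rho^{-r}\max\Re\Lambda$. Therefore
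\[
 |\kappa_r(T)|\le128\,r!\,48^{r-2}\sigma^2,\qquad r\ge3 .
\]
We have $W=(D_n-T)/\sigma$ and $128r(r-1)\le768^{r-2}$. So Theorem~\ref{thm:rss} applies with $\Delta=\sigma/(48\cdot768)$, and $\Delta\asymp q\sqrt k$ by \eqref{eq:order}. This proves \eqref{eq:be}. It proves \eqref{eq:cramer} when $q\sqrt k$ exceeds an absolute constant. Otherwise $x$ is bounded, and \eqref{eq:cramer} holds after enlarging $C$.

In case (a) the two midranks are antipodal. Thus $T$ is one quarter of the number of changes of response around the cycle, and $T\in\frac12\mathbb Z$. By Chebyshev's inequality, at most $8\sigma+1$ values carry probability at least $3/4$. One of them has probability at least $3/\{4(8\sigma+1)\}$, and the Kolmogorov distance to a continuous law is at least half of that.

In (b), sufficiency follows from \eqref{eq:be}. Suppose that all $n_a\le b$ and that $q\sqrt k$ is bounded along a subsequence. Since $k\ge n/b$, the numbers $nq^2$ are bounded there. Place the non-modal responses one at a time. Each of them excludes at most $3b$ positions in its own and the adjacent blocks. So for large $n$, with probability at least $(1-3bq)^{nq}$, no two of them occupy positions $i,j$ with $A_{ij}>0$. On this event $T=2\sum_iH_{i0}$. The probability is bounded away from zero, so $W$ has an atom of nonvanishing mass and cannot converge to a normal law.
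\end{proof}

\subsection{Limit laws for fixed marginals}

By \eqref{eq:embed}, the covariance operator of $\phi(U)$ has trace $v$. Write its eigenvalues as $v\lambda_1,v\lambda_2,\dots$, so that $\sum_j\lambda_j=1$.

\begin{theorem}[Null limits for all marginals]\label{thm:limits}
Let $X$ and $Y$ be independent and nonconstant.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $X$ is not finitely supported, then $\xi_n^\circ/s_n\Rightarrow N(0,1)$. Moreover $ns_n^2\to p\sum_j\lambda_j^2$ almost surely, where $p$ is the mass of the non-atomic part of the law of $X$.
\item If $X$ takes exactly $\ell<\infty$ values, then
\[
 n\,\xi_n^\circ\Rightarrow\sum_j\lambda_j\{\chi_j-(\ell-1)\},
\]
where the $\chi_j$ are independent chi-square variables with $\ell-1$ degrees of freedom. In this case $\xi_n^\circ/s_n$ is not asymptotically normal.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\phi_i=\phi(M_\mu(Y_i))-\E\phi(U)$. By \eqref{eq:embed}, the Glivenko--Cantelli theorem and the strong law in $L^2$, almost surely $\max_{i\ne j}|\tH_{ij}+\langle\phi_i,\phi_j\rangle|\to0$. Hence
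\begin{equation}\label{eq:Hlimit}
 \|\tH\|^2/n^2\to\E\langle\phi_1,\phi_2\rangle^2=v^2\sum_j\lambda_j^2 .
\end{equation}

In case (a), almost surely $k\to\infty$ and $q\to1-\max_y\mu(\{y\})>0$. The normal limit follows from \eqref{eq:be} and bounded convergence. The number of distinct atoms of $X$ seen in the sample is $o(n)$, and all other observations form singleton blocks. Thus \eqref{eq:Anorm} gives $2\|\tA\|^2/n\to p$. Combine this with \eqref{eq:variance}, \eqref{eq:Hlimit} and $D_n/n\to v$.

For (b), given vectors $z_1,\dots,z_n$ with block means $\bar z_a$ and overall mean $\bar z$, write $\mathcal S(z)=\sum_an_a\|\bar z_a-\bar z\|^2$. Let $\widehat\phi_i=\phi(\widehat U_i)-\E\phi(U)$. Eventually $k=\ell$, and then \eqref{eq:embed} and the analysis of variance identity give
\[
 D_n-T_n=\mathcal S(\widehat\phi)+\frac{D_n}n-\sum_{a=1}^\ell\frac1{n_an_{a+1}}\sum_{i\in B_a,\,j\in B_{a+1}}H_{ij}
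 =\mathcal S(\widehat\phi)-(\ell-1)v+o_P(1).
\]
For $z=\widehat\phi-\phi$, the variance formula for sampling without replacement gives
\[
 \E_0\mathcal S(z)=\frac{\ell-1}{n-1}\sum_i\|z_i-\bar z\|^2\to0 .
\]
Since $\mathcal S^{1/2}$ is a seminorm, it suffices to find the limit of $\mathcal S(\phi)$. Given the predictors, the vectors $\zeta_a=\sqrt{n_a}\,\bar\phi_a$ are independent. By the central limit theorem in Hilbert space, they converge to independent centered Gaussian vectors with the covariance of $\phi(U)$. Also
\[
 \mathcal S(\phi)=\sum_a\|\zeta_a\|^2-\Big\|\sum_a\sqrt{n_a/n}\,\zeta_a\Big\|^2 .
\]
An orthogonal change of the index $a$ shows that the limit is the sum of $\ell-1$ independent squared Gaussian norms, which is $v\sum_j\lambda_j\chi_j$. Divide by $D_n/n\to v$. Finally, $\|\tA\|^2\to\ell-1$, so $ns_n$ has a positive finite limit. The limit of $\xi_n^\circ/s_n$ is therefore bounded below and is not normal.
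\end{proof}

\begin{remark}
For non-atomic $Y$, \eqref{eq:series} shows that the $\lambda_j$ are the numbers $3/(\pi m)^2$, each repeated twice. Then $\sum_j\lambda_j^2=1/5$, and part (a) with $p=1$ recovers the $N(0,1/5)$ limit of \cite{majumdar}. Part (b) gives, after centering and scaling, the limit of the several-sample Watson statistic \cite{maag}.
\end{remark}

\section{Power for discrete predictors}

The smaller null variance in \eqref{eq:order} is matched by a smaller detectable signal. The level-$\alpha$ permutation test rejects when the $\Pb_0$-probability of a value at least as large as the observed $\xi_n^\circ$ is at most $\alpha$. In this section the law of $(X,Y)$ may depend on $n$.

\begin{theorem}[Optimal detection rate]\label{thm:power}
Suppose that $X$ takes $\ell\ge2$ values, each with probability at least $4/n$, and that $\eta=nv\xi^\circ>0$. Then the level-$\alpha$ permutation test fails to reject with probability at most
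\[
 C_\alpha\Big(\frac{\sqrt\ell}{\eta}+\frac1{\sqrt\eta}\Big),
\]
where $C_\alpha$ depends only on $\alpha$. In particular, its power tends to one whenever $v\xi^\circ\gg\sqrt\ell/n$.

Conversely, let $\ell\le n/4$ be even and $0<\epsilon_n=o(\sqrt\ell/n)$. For every sequence of level-$\alpha$ tests, the infimum of the power over laws of the above kind with $v\xi^\circ=\epsilon_n$ is at most $\alpha+o(1)$.
\end{theorem}

\begin{proof}
Fix an arc $I$. Put $\gamma(x)=K(x,I)-\mu(I)$, $\theta=\theta(I)=\E\gamma(X)^2$, and
\[
 S(I)=-\frac12\sum_{i,j}\tA_{ij}\{\one_I(Y_i)-\one_I(Y_j)\}^2=(\gamma+e)^{\mathsf T}\tA(\gamma+e),
\]
where $\gamma_i=\gamma(X_i)$ and $e_i=\one_I(Y_i)-K(X_i,I)$. If $k\ge2$ and $x_a$ is the predictor value of block $a$, then
\[
 \gamma^{\mathsf T}A\gamma=\sum_a(n_a-1)\gamma(x_a)^2+\sum_a\gamma(x_a)\gamma(x_{a+1})
 \ge\sum_i\gamma_i^2-2\sum_a\gamma(x_a)^2\ge\sum_i\gamma_i^2-\frac{n\theta}2 .
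\]
The last step uses the lower bound $4/n$. The resulting inequality also holds for $k=1$. It follows that
\[
 \frac{n\theta}2-S(I)\le\Big(n\theta-\sum_i\gamma_i^2\Big)+\frac{(\sum_i\gamma_i)^2}{n-1}-2\gamma^{\mathsf T}\tA e-e^{\mathsf T}\tA e .
\]
Given the predictors, the $e_i$ are independent and centered with variances at most $1/4$. The matrix $\tA$ has zero diagonal, operator norm at most $2$, and $\|\tA\|^2\le\ell$. By second moments, the four terms on the right have $L^1$ norms at most $\sqrt{n\theta}$, $1$, $2\sqrt{n\theta}$ and $\sqrt\ell$. Thus
\begin{equation}\label{eq:fixedarc}
 \E\{n\theta(I)/2-S(I)\}_+\le3\sqrt{n\theta(I)}+2\sqrt\ell .
\end{equation}

Let $I_{rs}$ be the arc between cuts at $Y_r$ and $Y_s$, with endpoints decided by independent fair coins, and let $\E'$ average over the coins. Applying \eqref{eq:arc} to $\mu_n$ gives
\[
 D_n-T_n=\frac1{n^2}\sum_{r,s}\E'S(I_{rs}).
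\]
Since $|S|\le n$, the terms with $r=s$ contribute at most $1$ in absolute value.

Replacing one observation changes $S(I)$ by at most an absolute constant, uniformly in $I$. For the part with weights $1/(n-1)$ this is immediate. For the part with weights $A_{ij}$, break ties by auxiliary independent uniform variables, and note that deleting or inserting one point changes the number of changes of $\one_I$ around the cycle by at most two.

For $r\ne s$, replace observations $r$ and $s$ by independent copies. The new sample is independent of $I_{rs}$, and $\E\theta(I_{rs})=v\xi^\circ$ by \eqref{eq:vxi}. So \eqref{eq:fixedarc} and Jensen's inequality give
\[
 \E\{n\theta(I_{rs})/2-S(I_{rs})\}_+\le C(\sqrt\eta+\sqrt\ell).
\]
The variable $\Theta=n^{-2}\sum_{r\ne s}\E'\theta(I_{rs})$ is $1-1/n$ times a $U$-statistic whose kernel lies in $[0,1]$ and has mean $v\xi^\circ$. Its variance is at most $2v\xi^\circ/n$, whence $\E|n\Theta-\eta|\le1+\sqrt{2\eta}$. Altogether,
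\[
 \E\{\eta/2-(D_n-T_n)\}_+\le C(\sqrt\eta+\sqrt\ell).
\]
By Markov's inequality, $D_n-T_n\ge\eta/4$ outside an event of probability at most $C(\sqrt\eta+\sqrt\ell)/\eta$. Formula \eqref{eq:variance} and $\|\tH\|^2\le n(n-1)/16$ give $\sigma^2\le\ell$. So by Chebyshev's inequality the test rejects when $D_n-T_n\ge\sqrt{\ell/\alpha}$. This proves the bound if $\eta\ge4\sqrt{\ell/\alpha}$. Otherwise the bound is trivial.

The converse uses the standard mixture over random signs, as in \cite{paninski}. Let $X$ be uniform on $x_1,\dots,x_\ell$, let $Y\in\{0,1/2\}$, and set $\Pb(Y=0\mid X=x_a)=(1+\delta\omega_a)/2$ with $\delta^2=8\epsilon_n$. Here the $\omega_{2b}=-\omega_{2b-1}$ are independent fair signs for $1\le b\le\ell/2$. Each of these laws has $v\xi^\circ=\delta^2/8$ by Example~\ref{ex:binary}. Relative to the law with $\delta=0$, the likelihood ratio of the mixture has second moment
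\[
 \E\Big(1+\frac{\delta^2}\ell\sum_a\omega_a\omega_a'\Big)^n\le\cosh(2n\delta^2/\ell)^{\ell/2}\le e^{n^2\delta^4/\ell}\to1,
\]
where $\omega'$ is an independent copy of $\omega$. The total variation distance between the mixture and the null law therefore tends to zero.
\end{proof}

\section{Examples}

These examples establish the optimality assertions of Theorem~\ref{thm:main}.

\begin{example}[Collapsing an arc]\label{ex:collapse}
Let $Y=X+\varepsilon$ modulo one, with $X$ uniform and independent of $\varepsilon$. Put $G(t)=\Pb(\varepsilon\le t)-t$. By rotation invariance and \eqref{eq:vxi}, $V$ is the oscillation of $G$, and $\xi^\circ$ is $12$ times the variance of $G$ on $[0,1]$.

Obtain the law of $\varepsilon$ from the uniform law by moving the mass of $[0,a)$ to the point $a/2$. Then $G$ is uniformly distributed on $[-a/2,a/2]$ over this arc and vanishes elsewhere. Hence $V\equiv a$ and $\xi^\circ=a^3$. This gives equality in the lower bounds of \eqref{eq:zero} and \eqref{eq:nonatomic}.

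If the mass is moved to $(a+1)/2$ instead, $G$ decreases linearly from $0$ to $-a$ and then spends time $(1-a)/2$ at each of these two values. Hence $V\equiv a$ and $\xi^\circ=a^3+3(1-a)a^2=3a^2-2a^3$.
\end{example}

\begin{example}[Two-valued response]\label{ex:binary}
Let $Y\in\{y_1,y_2\}$ and $\gamma(x)=K(x,\{y_1\})-\mu(\{y_1\})$. A $\mu$-random arc separates the two values with probability $1/2$. Thus $V=|\gamma|$ and $v\xi^\circ=\frac12\E V(X)^2$, which is equality in the upper bound of \eqref{eq:zero}.

The noiseless step model in the simulations of \cite{majumdar} is of this kind, and the jittered statistic used there does not approach one. If $r$ of the $n$ responses equal $y_1$, with $0<r<n$, our statistic in that model is $1-(n-1)/\{r(n-r)\}$.
\end{example}

\begin{example}[Antipodal contamination]\label{ex:antipodal}
Let $X$ be uniform. Independently of $X$, let $Y=X+1/2$ with probability $p\in(0,1/2]$ and $Y=X$ otherwise. Then $v(1-\xi^\circ)=p(1-p)/2$. The triangle inequality gives $R\ge p/4$, and $f(x)=x$ attains this value. The ratio $v(1-\xi^\circ)/R=2(1-p)$ ranges over $[1,2)$, so both constants in \eqref{eq:one} are optimal.
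\end{example}

\section{Algorithm}

For a set $B$ of indices with sorted midranks $u_1\le\dots\le u_r$,
\[
 \Sigma(B):=\sum_{i,j\in B}H_{ij}=2\sum_j(2j-r-1)u_j-2r\sum_ju_j^2+2\Big(\sum_ju_j\Big)^2 .
\]
Then $D_n=\Sigma(\{1,\dots,n\})/(n-1)$ and, for $k\ge2$,
\[
 T_n=\sum_{a=1}^k\Big\{\frac{\Sigma(B_a)}{n_a}+\frac{\Sigma(B_a\cup B_{a+1})-\Sigma(B_a)-\Sigma(B_{a+1})}{2n_an_{a+1}}\Big\}.
\]
Each index lies in a bounded number of these sets, so the total cost is $O(n\log n)$. The exact variance has the same cost, because
\[
 \|\tH\|^2=\sum_{i,j}H_{ij}^2-\frac2{n-2}\sum_iH_{i\cdot}^2+\frac{H_{\cdot\cdot}^2}{(n-1)(n-2)}
\]
can be evaluated from prefix sums of the first four powers of the sorted midranks.

\section{Discussion}

Midranks and exact averaging extend the circular coefficient to all marginals, without an origin, a tuning parameter or auxiliary randomness. Theorem~\ref{thm:main} also gives a meaning to values near the endpoints. Such values correspond to a small mean Kuiper distance from independence, or to a small prediction risk.

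Three limitations remain. The constants in Theorem~\ref{thm:null} are not optimized, so the permutation test is preferable in small samples. We have shown that the condition $q\sqrt k\to\infty$ is necessary for normality for fixed marginals and for bounded predictor blocks, but we have not given a criterion for all sequences of tie patterns. Finally, we have not studied the limit law under fixed dependent alternatives.

\begin{thebibliography}{99}
\small
\bibitem{adn} A. Auddy, N. Deb and S. Nandy. Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. \emph{Bernoulli} 30 (2024), 1640--1668.
\bibitem{bs} A. Barvinok and P. Sober\'on. Computing the partition function for graph homomorphisms with multiplicities. \emph{J. Combin. Theory Ser. A} 137 (2016), 1--26. arXiv:1410.1842.
\bibitem{bt} S. Bobkov and P. Tetali. Modified logarithmic Sobolev inequalities in discrete settings. \emph{J. Theoret. Probab.} 19 (2006), 289--336.
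\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. Concentration inequalities using the entropy method. \emph{Ann. Probab.} 31 (2003), 1583--1614.
\bibitem{chatterjee} S. Chatterjee. A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.} 116 (2021), 2009--2022.
\bibitem{chenzhang} H. Chen and N. R. Zhang. Graph-based tests for two-sample comparisons of categorical data. \emph{Statist. Sinica} 23 (2013), 1479--1503.
\bibitem{dgs} N. Deb, P. Ghosal and B. Sen. Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768, 2020.
\bibitem{dss} H. Dette, K. F. Siburg and P. A. Stoimenov. A copula-based non-parametric measure of regression dependence. \emph{Scand. J. Stat.} 40 (2013), 21--41.
\bibitem{djs} H. D\"oring, S. Jansen and K. Schubert. The method of cumulants for the normal approximation. \emph{Probab. Surv.} 19 (2022), 185--270. arXiv:2102.01459.
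\bibitem{gq} F. Gao and J. Quastel. Exponential decay of entropy in the random transposition and Bernoulli--Laplace models. \emph{Ann. Appl. Probab.} 13 (2003), 1591--1600.
\bibitem{kroll} M. Kroll. Extension of process convergence with application to Chatterjee's rank correlation. arXiv:2408.11547, 2024.
\bibitem{lprs} J. L. Lebowitz, B. Pittel, D. Ruelle and E. R. Speer. Central limit theorems, Lee--Yang zeros, and graph-counting polynomials. \emph{J. Combin. Theory Ser. A} 141 (2016), 147--183.
\bibitem{linhan} Z. Lin and F. Han. Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031, 2022.
\bibitem{lsx} S.-H. Liu, Q.-M. Shao and J.-Y. Xu. Cram\'er-type moderate deviation for double index permutation statistics. arXiv:2603.25459, 2026.
\bibitem{maag} U. R. Maag. A $k$-sample analogue of Watson's $U^2$ statistic. \emph{Biometrika} 53 (1966), 579--583.
\bibitem{majumdar} S. Majumdar. A circular Chatterjee's correlation coefficient. arXiv:2605.22062, 2026.
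\bibitem{mantel} N. Mantel. The detection of disease clustering and a generalized regression approach. \emph{Cancer Res.} 27 (1967), 209--220.
\bibitem{ms} M. Michelen and J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020, 2019.
\bibitem{paninski} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54 (2008), 4750--4755.
\bibitem{ruschendorf} L. R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference} 139 (2009), 3921--3927.
\bibitem{sr} G. J. Sz\'ekely and M. L. Rizzo. Partial distance correlation with methods for dissimilarities. \emph{Ann. Statist.} 42 (2014), 2382--2412.
\end{thebibliography}

\end{document}
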